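# Asymptotically Optimal Policies Under Long Delays For LQG Teams That Cannot Be Stabilized Without Sharing

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a decentralized LQG team with $d$-step delayed sharing, the optimal policy can be nonlinear and the optimal cost is generally unknown. We determine this cost asymptotically, as $d\to\infty$, for every fixed plant that cannot be stabilized without sharing. We assume the usual stabilizability and detectability conditions, nonsingular control weight and sensor noise, and a steady-state initial covariance. The optimal average cost over all measurable policies is then asymptotic to the value of an explicit least-squares problem. If the largest obstructing mode lies outside the unit circle, linear policies with periodic gains on private information attain this value with exponentially small relative error. If it lies on the circle, a quantized policy attains it asymptotically. Examples show that constant gains can lose an arbitrarily large factor in the first case, and that all linear policies can do so in the second.

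## I. Introduction

The difficulty of a Linear-Quadratic-Gaussian (LQG) team problem depends on who knows what. Linear policies are optimal under partially nested information [1]. Without that property, actions can carry messages, and nonlinear policies can be better [2] by an unbounded factor [3].

Communication matters most when a team cannot do without it. One station may see an unstable mode that only another station can correct, with no way to signal between them through the plant. The cost then diverges with the communication delay. A designer needs to know how much of this cost is unavoidable and how much comes from restricting the policy class.

We study these questions for the delayed sharing structure of [4]. One step of delay permits a linear solution [5], but longer delays behave differently [6]. The structural results of [7] do not evaluate the LQG cost. Within linear policies, sufficient statistics are given in [8] and coupled forward-backward equations in [9]. Nguyen and Malikopoulos [10] keep the centralized gain on the common estimate and improve constant gains on private information by gradient descent. Their work raises the question of how close such improvements can come to the true optimum.

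The closest earlier results are of two kinds. Lin and Bitar [11] obtain lower bounds by enlarging the information until it is partially nested, and relaxed problems with delays reduce to quadratic programs [12]. Separately, signaling and periodic feedback determine which plants can be stabilized without communication [13]–[16]. Neither line of work gives matching bounds on the cost. Bounds that match within a constant factor are known for certain scalar plants with two controllers and no sharing [17].

Under Assumption 1 below, our contributions are as follows.

1. For any number of members and any dimensions, we show that a partially nested lower bound is asymptotically exact over all measurable policies whenever the optimal cost diverges with $d$. This happens exactly when sharing is needed for stabilization.
2. When the divergence is exponential, we attain the bound asymptotically with the policy form of [10], using periodic private gains. Nonlinear policies can then save only an exponentially small fraction of the cost.
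3. We show by example that periodic gains cannot be replaced by constant ones, and that linear policies can fail when the divergence is polynomial.

## II. Problem Formulation

### A. System Model and Information Structure

A team of $n$ members controls the system

$$
X_{t+1}=AX_t+\sum_{k=1}^nB^kU_t^k+W_t,\qquad Y_t^k=C^kX_t+V_t^k. \tag{1}
$$

Symbols without a member index denote stacked quantities. The variables $X_0$, $W_t\sim\mathcal N(0,\Sigma_W)$ and $V_t\sim\mathcal N(0,\Sigma_V)$, $t\ge0$, are mutually independent. The common and private information are

$$
\Delta_t=(Y_{0:t-d},U_{0:t-d}),\qquad \Lambda_t^k=(Y^k_{t-d+1:t},U^k_{t-d+1:t-1}).
$$

A policy is admissible if each $U_t^k$ is a Borel function of $(\Delta_t,\Lambda_t^k)$. Its cost is

$$
J(\pi)=\limsup_{T\to\infty}\frac1T\sum_{t=0}^{T-1}\mathbb E_\pi\big[X_t^\top QX_t+U_t^\top RU_t\big],\qquad Q\succeq0. \tag{2}
$$

**Assumption 1.** We have $R\succ0$ and $\Sigma_V\succ0$. The pairs $(A,B)$ and $(A,\Sigma_W^{1/2})$ are stabilizable, and $(C,A)$ and $(Q^{1/2},A)$ are detectable. The initial state is $\mathcal N(0,\Sigma)$, where $\Sigma$ is the steady-state prediction error covariance of the centralized Kalman filter.

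Let $P$ be the stabilizing solution of the control Riccati equation, and set

$$
\bar R=R+B^\top PB,\quad K=-\bar R^{-1}B^\top PA,\quad \Sigma_\nu=C\Sigma C^\top+\Sigma_V,\quad K_f=\Sigma C^\top\Sigma_\nu^{-1}.
$$

The matrices $A_c=A+BK$ and $A_f=A-AK_fC$ are stable.

### B. Policy Classes

After eliminating a member's own recent actions, a linear policy reads

$$
U_t^k=(\text{a linear function of }\Delta_t)+\sum_{j=0}^{d-1}\Theta^k_{t,j}Y^k_{t-j}.
$$

We call it *stationary* if the private gains $\Theta^k_{t,j}$ do not depend on $t$. Let

$$
J_d^*\le J_d^{\rm lin}\le J_d^{\rm stat}
$$

be the infima of (2) over all admissible, linear and stationary linear policies. Our linear construction has the form

$$
U_t^k=\big(K\,\mathbb E[X_t\mid\Delta_t]\big)^k+\sum_{j=0}^{d-1}\Theta^k_{t,j}\big(Y^k_{t-j}-\mathbb E[Y^k_{t-j}\mid\Delta_t]\big). \tag{3}
$$

With constant gains, this is the class explored in [10] from a linear baseline.

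### C. Signaling Graph

Draw an edge $l\to k$ if $C^kA^jB^l\neq0$ for some $j\ge 0$. Write $l\preceq k$, and call $l$ *upstream* of $k$, if $l=k$ or a path leads from $l$ to $k$.

A set $S$ of members, possibly empty, is *closed* if no edge leaves it. Let $\mathcal R_S$ be the subspace reachable by the members in $S$. Let $\mathcal N_S$ be the subspace unobservable by the members outside $S$. Both are $A$-invariant, and $\mathcal R_S\subseteq\mathcal N_S$ when $S$ is closed. Define

$$
\rho=\max_{S\text{ closed}}\ \big(\text{spectral radius of }A\text{ on }\mathcal N_S/\mathcal R_S\big), \tag{4}
$$

where a trivial quotient contributes zero.

The members in $S$ cannot move these modes, and the other members can neither see them nor receive a signal from $S$. This is the obstruction behind the quotient fixed modes of [16]; see also [15]. We use only definition (4).

## III. Least-Squares Formulation and Asymptotic Optimality

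Throughout, $O(\cdot)$ and $\operatorname{poly}(\cdot)$ have constants and degrees that depend only on the plant and the cost. Matrix norms $|\cdot|$ are Frobenius norms.

### A. Innovation Coordinates

A causal operator is an array $F(t,s)$ with $t\ge s\ge0$. The *lag* of an entry is $t-s$. The operator is *banded* if its entries vanish beyond some lag, and *$p$-periodic* if $F(t+p,s+p)=F(t,s)$. Power series in the unit delay $w$ are $1$-periodic. For $p$-periodic $F$, set

$$
\|F\|_m^2=\frac1p\sum_{s=0}^{p-1}\sum_{j=0}^{m-1}|F(s+j,s)|^2.
$$

The entries of a product at lags below $m$ depend only on such entries of its factors.

Define the formal power series

$$
\begin{aligned}
G&=wC(I-wA)^{-1}B, & M&=\big(I+wC(I-wA)^{-1}AK_f\big)\Sigma_\nu^{1/2},\\
N&=\bar R^{1/2}\big(I-wK(I-wA)^{-1}B\big), & H&=\bar R^{1/2}K(I-wA)^{-1}K_f\Sigma_\nu^{1/2}.
\end{aligned}
$$

The series $N^{-1}$ and $GN^{-1}$ have state matrix $A_c$, while $M^{-1}$ and $M^{-1}G$ have state matrix $A_f$. All four decay exponentially.

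The output of the uncontrolled plant is $Y^\circ=Y-GU=M\nu$, where the normalized innovations $\nu_t$ are independent standard Gaussian vectors. Let $\mathcal F_t=\sigma(\nu_{0:t})$. Under every admissible policy, $\sigma(\Delta_t)=\mathcal F_{t-d}$. Define the residual

$$
a=NU-H\nu. \tag{5}
$$

For square-integrable $\mathcal F_t$-adapted inputs, $a_t=\bar R^{1/2}(U_t-K\,\mathbb E[X_t\mid\mathcal F_t])$. Let $J_c$ be the centralized optimal cost.

**Lemma 1 (Cost).** Every adapted input with finite cost satisfies

$$
J\ge J_c+\liminf_{T\to\infty}\frac1T\sum_{t<T}\mathbb E|a_t|^2.
$$

Every adapted input with $\sup_t\mathbb E|a_t|^2<\infty$ satisfies $J=J_c+\limsup_T\frac1T\sum_{t<T}\mathbb E|a_t|^2$.

*Proof.* Completing the square gives

$$
\sum_{t<T}\mathbb E[X_t^\top QX_t+U_t^\top RU_t]=TJ_c+\sum_{t<T}\mathbb E|a_t|^2+\mathbb E[X_0^\top PX_0-X_T^\top PX_T].
$$

If the cost is finite, detectability of $(Q^{1/2},A)$ bounds the time averages of $\mathbb E|X_t|^2$. The last term is then bounded along a subsequence, which gives the inequality. If $\mathbb E|a_t|^2$ is bounded, stability of $A_c$ bounds that term for all $T$. ∎

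The next lemma is the superposition of common and private actions used in [8], stated for arbitrary policies.

**Lemma 2 (Common Correction).** Let an admissible policy have residual $a$, and let each $b_t$ be $\mathcal F_{t-d}$-measurable. Then some admissible policy has residual $a-b$.

*Proof.* Subtract $N^{-1}b$ from the original input process. At time $t$, every member knows $b_{0:t}$. Each can therefore add $GN^{-1}b$ to its observations, recover what it would have seen under the original policy, and compute its original action. ∎

### B. Least-Squares Lower Bound

Let $\mathcal A$ denote the causal operators whose $(k,l)$ block vanishes unless $l\preceq k$. This pattern is preserved by sums, products and causal inverses, and $G\in\mathcal A$. Let $\mathcal A_p$ consist of the $p$-periodic operators in $\mathcal A$ from observations to actions. Define

$$
\mu_d=\min_{\Phi\in\mathcal A_1}\|N\Phi M-H\|_d,\qquad \underline J_d=J_c+\mu_d^2. \tag{6}
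$$

This is a linear least-squares problem in the first $d$ coefficients of $\Phi$. It describes a team whose members receive all upstream observations immediately and for free. The lower bound follows the relaxation principle of [1], [11].

**Lemma 3 (Lower Bound).** Suppose each $U_t^k$ is a function of $Y^\circ_{0:t-d}$ and $(Y^{\circ,l}_{0:t})_{l\preceq k}$. Then the cost is at least $\underline J_d$. In particular, $J_d^*\ge\underline J_d$.

*Proof.* Since $G\in\mathcal A$, induction on $t$ shows that every admissible policy satisfies the hypothesis.

Assume that the cost is finite, and project each $U_t^k$ onto the closed linear span of $\nu$. A square-integrable function of some Gaussian variables in this span projects into the span of those variables. The projected input is therefore $\Phi Y^\circ$, where $\Phi$ is causal and has the pattern $\mathcal A$ at lags below $d$. The projection of $a$ is $Z\nu$, with $Z=N\Phi M-H$. Hence

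$$
\mathbb E|a_t|^2\ge\sum_{j<d,\ j\le t}|Z(t,t-j)|^2.
$$

Take horizons $T$ that realize the lower limit in Lemma 1. Along a subsequence, the averages of $Z(t,t-j)$ over $t<T$ converge to matrices $\bar Z_j$, $j<d$. By convexity, $J\ge J_c+\|\bar Z\|_d^2$.

The forbidden blocks of $N^{-1}(Z+H)M^{-1}$ vanish at lags below $d$. These are shift-invariant affine equations, each involving finitely many entries of $Z$ at lags below $d$. Such entries with $t<T$ are at most a constant times $\sqrt T$, so boundary terms disappear when the equations are averaged. Thus $\bar Z$ satisfies the same equations, and $\|\bar Z\|_d\ge\mu_d$. ∎

**Lemma 4 (Growth).** If $\rho\ge1$, then $\sum_{t=0}^d\rho^{2t}=O(1+\mu_d^2)$.

*Proof.* Let $Z$ be the optimal residual in (6), truncated to lags below $d$. Then $\Phi=N^{-1}(Z+H)M^{-1}$ has the pattern $\mathcal A$ at those lags.

Choose $S$ attaining (4) and $x\in\mathcal N_S$. Put $y_t^\circ=CA^tx$, and let $x_t$ be the noiseless trajectory from $x$ with input $u=\Phi y^\circ$. The innovations $\nu=M^{-1}y^\circ$ equal $\Sigma_\nu^{-1/2}CA_f^tx$, and the filtering error is $(I-K_fC)A_f^tx$. Both decay exponentially. The residual is $a=Z\nu$, and

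$$
x_{t+1}=A_cx_t+B\bar R^{-1/2}a_t-BK(I-K_fC)A_f^tx.
$$

It follows that $\sum_t|x_t|^2=O(1+\mu_d^2)|x|^2$.

Every member upstream of a member outside $S$ is itself outside $S$, and its component of $y^\circ$ is zero. So only members in $S$ act before time $d$, and $x_t\equiv A^tx$ modulo $\mathcal R_S$ for $t\le d$. After complexifying, choose $x$ to represent an eigenvector on $\mathcal N_S/\mathcal R_S$ whose eigenvalue has modulus $\rho$. ∎

### C. Baseline Policy

We next replace the plant by one with finite memory. The baseline uses the signaling idea of [13], [14].

**Lemma 5 (Baseline).** There are a period $p$, a block-diagonal banded $p$-periodic operator $\Theta_0$, and a scalar polynomial $\chi$ in $w^p$ with constant term one, all independent of $d$, such that the substitution $U=\Theta_0Y+\chi u$, $y=\chi Y$ gives

$$
y=M_1\nu+G_1u,\qquad a=Z_0\nu+N_1u. \tag{7}
$$

The operators in (7) are $p$-periodic and have the following properties.

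1. $G_1$, $M_1$, $N_1$ and $Z_0\chi$ are banded. Also, $G_1(t,t)=0$ and $M_1(t,t)=\Sigma_\nu^{1/2}$.
2. If $\rho<1$, then $Z_0$ decays exponentially. If $\rho\ge1$, the entries of $Z_0$, $N_1^{-1}$ and $M_1^{-1}$ at lag $j$ are at most $\operatorname{poly}(j)\rho^j$. In both cases $M_1^{-1}\chi$ decays exponentially.
3. The graph of the nonzero blocks of $G_1$ has the same upstream relation $\preceq$.
4. $\{N\Phi M-H:\Phi\in\mathcal A_p\}=\{Z_0+N_1FM_1:F\in\mathcal A_p\}$.

*Proof.* Let $d_X$ be the state dimension. First consider one strongly connected component of the graph, acting on the noiseless minimal realization of its own input-output map.

A scalar can be sent exactly along an edge $l\to k$. Let $\tau\le d_X$ be the first lag with $C^kA^{\tau-1}B^l\ne0$. During the times $t,\dots,t+d_X$, let the only input be one pulse $v$ from member $l$ at time $t+d_X-\tau$. Combining $Y^k_t,\dots,Y^k_{t+d_X}$ with the coefficients of the characteristic polynomial of $A$ removes the free response and leaves $C^kA^{\tau-1}B^lv$.

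The component now proceeds in three phases. Its members stay silent for $d_X$ steps and record their observations. They relay all records to each other, after which each can calculate the initial state, all pulses, and the current state. Finally, they steer that state to zero. This protocol is linear. Pad the protocols of all components to a common length $p$, and repeat them with memory erased after each period. This defines $\Theta_0$.

Let $A_0$ be the resulting noiseless transition matrix of the full plant over one period. Add the components one at a time, downstream first, to get closed sets $\emptyset=S_0\subset S_1\subset\cdots$. Abbreviate their subspaces by $\mathcal R_i$ and $\mathcal N_i$. The last $\mathcal N_i$ is the whole state space.

From a state in $\mathcal N_i$, members outside $S_i$ see nothing and do nothing. Hence $A_0$ preserves $\mathcal N_i$. It acts as $A^p$ on $\mathcal N_0$ and on $\mathcal N_i/(\mathcal R_i+\mathcal N_{i-1})$. The remaining quotient $(\mathcal R_i+\mathcal N_{i-1})/\mathcal N_{i-1}$ is the minimal realization for component $i$, where $A_0$ acts as zero. Thus the spectral radius of $A_0$ is at most $\rho^p$.

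Set $\chi=\det(I-w^pA_0)$, which commutes with all $p$-periodic operators. With $\Phi_0=\Theta_0(I-G\Theta_0)^{-1}$, substitution gives

$$
\begin{aligned}
G_1&=\chi(I-G\Theta_0)^{-1}G\chi,& M_1&=\chi(I-G\Theta_0)^{-1}M,\\
N_1&=N(I-\Theta_0G)^{-1}\chi,& Z_0&=N\Phi_0M-H.
\end{aligned}
$$

Apart from the factors $\chi$, these are closed-loop maps of the Kalman predictor model, whose system matrices are $(A,B,C)$. An entry joining periods $i<i'$ is $A_0^{i'-i-1}$ multiplied by matrices that depend only on the two phases. The Cayley–Hamilton theorem gives item 1. The spectral radius of $A_0$ bounds the growth of $Z_0$ and $\chi^{-1}$. The rest of item 2 follows from

$$
N_1^{-1}=\chi^{-1}(N^{-1}-\Theta_0GN^{-1}),\qquad M_1^{-1}=(M^{-1}-M^{-1}G\Theta_0)\chi^{-1}.
$$

The formula for $G_1$ shows that $G_1\in\mathcal A$. Conversely, $G=G_0(I+\Theta_0G_0)^{-1}$ with $G_0=\chi^{-1}G_1\chi^{-1}$, so $G$ respects the upstream relation of $G_1$. This proves item 3. Item 4 holds because

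$$
F\mapsto\Phi_0+(I-\Theta_0G)^{-1}\chi F\chi(I-G\Theta_0)^{-1}
$$

is a bijection of $\mathcal A_p$. ∎

Member $k$ can compute $y^k$ and apply $u^k$ without any sharing. We would like to apply $u=FM_1\nu$ for the best $F\in\mathcal A_p$. This requires messages, which take time. The next lemma bounds the loss from waiting.

**Lemma 6 (Late Corrections).** Let $\rho\ge1$. There are constants $\ell$ and $\theta\in(0,1)$ with the following property. For $0\le m\le d-\ell$, some $F\in\mathcal A_p$ is supported on lags in $[m,d)$, has entries at most $\operatorname{poly}(d)\rho^{2d-m}$, and satisfies

$$
\|Z_0+N_1FM_1\|_d\le\mu_d+O\Big(\Big(\sum_{j=m}^d\theta^{j-m}\|Z_0\|_j^2\Big)^{1/2}\Big). \tag{8}
$$

*Proof.* Let $\mathcal M=N_1\mathcal A_pM_1$. Group the lags into blocks of length $p$, so that a periodic operator becomes a vector of power series in $\zeta=w^p$. Since $N_1$ and $M_1$ are banded, $\mathcal M$ is the image of a polynomial matrix acting on power series.

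A polynomial with nonzero constant term is invertible as a power series. The Smith normal form therefore gives

$$
\mathcal M=E(\zeta)\bigoplus_i\mathcal I_i,
$$

where $E$ and $E^{-1}$ are polynomial matrices and each $\mathcal I_i$ is zero or of the form $\zeta^{r_i}\mathbb R[[\zeta]]$.

For $D\in\mathcal M$, delete the coefficients of $E^{-1}D$ with index below $\lceil m/p\rceil$, multiply by $E$, and call the result $D^{(m)}$. Then $D^{(m)}\in\mathcal M$, and for a fixed $\ell$:

- $D^{(m)}$ vanishes at lags below $m$ and equals $D$ at lags at least $m+\ell$;
- its norm on the lags $[m,m+\ell)$ is at most a constant times the norm of $D$ on $[m-\ell,m+\ell)$.

Now let $D$ minimize $\|Z_0+D\|_d$ over $\mathcal M$. The minimum is at most $\mu_d$ by Lemma 5. Put $\psi(j)=\|D\|_j^2$, with $\psi(j)=0$ for $j\le0$. Since $-D$ is an orthogonal projection of $Z_0$, we have $\psi(d)\le\|Z_0\|_d^2$.

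For $j\le d-\ell$, the operator $D'=D-D^{(j)}$ lies in $\mathcal M$ and is supported on lags below $j+\ell$. Its orthogonality to $Z_0+D$ gives

$$
\|D'\|_d\le\|D^{(j)}\|_{j+\ell}+\|Z_0\|_{j+\ell}.
$$

Hence, for a constant $\kappa>0$,

$$
\psi(j-\ell)\le\kappa\big(\psi(j+\ell)-\psi(j-\ell)\big)+2\|Z_0\|_{j+\ell}^2.
$$

As in the hole-filling argument of [18], move $\kappa\psi(j-\ell)$ to the left, divide by $1+\kappa$, and iterate up to $d$. With $\theta^{2\ell}=\kappa/(1+\kappa)$, we obtain

$$
\|D-D^{(m)}\|_d^2=O(\psi(m+\ell))=O\Big(\sum_{j=m}^d\theta^{j-m}\|Z_0\|_j^2\Big).
$$

Let $F$ be $N_1^{-1}D^{(m)}M_1^{-1}$ truncated to lags below $d$. This gives (8). At these lags, the entries of $D^{(m)}$ are at most $\operatorname{poly}(d)\rho^d$. The two inverse factors contribute lags that sum to less than $d-m$, so Lemma 5 gives the entry bound. ∎

Both constructions below use the same channels. Let $h$ bound the lags of the banded operators in Lemma 5, and fix a multiple $p'>h$ of $p$. For each edge $l\to k$ of $G_1$ with $l\ne k$, choose one nonzero scalar entry $g$ in that block. It specifies an input coordinate of $l$, an output coordinate of $k$, a class of sending times modulo $p'$, and a transit time of at most $h$. We call this a *link*. A pulse on a link reaches its own reading with gain $g$, and has no direct effect on other readings of that link.

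### D. Linear Policy Improvement

When $\rho>1$, the cost is dominated by information that is about to be shared. We produce the required gain, of size about $\rho^d$, as a product of smaller gains along a path. Each relay holds its message for a fraction of the delay. We choose these fractions so that every unintended product is either much smaller than $\rho^d$, or arrives late enough to be cancelled using common information.

**Lemma 7 (Periodic Private Gains).** If $\rho>1$, there is $\delta>0$ such that, for all large $d$, a policy of the form (3) with periodic private gains has cost at most

$$
J_c+\big(\mu_d+O(\rho^{(1-\delta)d})\big)^2.
$$

*Proof. Messages and their types.* A message is a triple $(s,i,k)$. Here $s$ is a time, $i$ is a coordinate of $y$ held by some member $l$, and $k$ is a destination with $l\preceq k$. With $L=\lfloor d/(8n)\rfloor$, its *type* is

$$
c=\big(i,\ k,\ s\bmod p',\ \lfloor s/L\rfloor\bmod 20n\big).
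$$

The number of possible types does not depend on $d$. For large $d$, two messages of the same type satisfy

$$
|s-s'|<L\quad\text{or}\quad|s-s'|>2d. \tag{9}
$$

For each type $c$, fix a simple path of links $l=k_0\to\cdots\to k_r=k$, allowing $r=0$. Choose weights $\alpha_{c,0},\dots,\alpha_{c,r}>1/(2n)$ with sum one, and put $\sigma_{c,j}=\sum_{j'<j}\alpha_{c,j'}$.

Consider the finitely many sums $\sum x_{c,j}\alpha_{c,j}$ with nonnegative integer coefficients whose total is below $4n$. Such a sum equals one for every choice of weights only when it uses each weight of a single type exactly once and no other weight. Call these sums *complete*. By choosing the weights outside finitely many hyperplanes, we obtain $\gamma\in(0,1/2]$ such that every other sum is at distance at least $\gamma$ from one. The weights and $\gamma$ do not depend on $d$.

Set $\beta=\gamma/(8n)$, and take $F$ from Lemma 6 with $m=\lceil(1-\beta)d\rceil$. Its entries are at most $\operatorname{poly}(d)\rho^{(1+\beta)d}$. The sum in (8) is at most $\operatorname{poly}(d)\rho^{2d}\max(\theta,\rho^{-2})^{d-m}$. Thus, for some $\delta_1>0$,

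$$
\|Z_0+N_1FM_1\|_d\le\mu_d+O(\rho^{(1-\delta_1)d}). \tag{10}
$$

*The gains.* A message of type $c$ is handled in steps $j=0,\dots,r$. In step $j$, member $k_j$ reads one scalar. This is $y_s^i$ if $j=0$, and otherwise it is the link output at which the preceding step arrives.

- If $j<r$, the member multiplies the reading by $\rho^{\alpha_{c,j}d}/g$, where $g$ is the gain of the next link. It sends the result at the first sending time of that link after $s+\sigma_{c,j+1}d$.
- If $j=r$, the member multiplies the reading by $\rho^{-\sigma_{c,r}d}F^{k,i}(t,s)$ and adds the result to $u_t^k$, for each $t\in[s+m,s+d)$. Here $F^{k,i}$ is column $i$ of block row $k$.

For large $d$, step $j$ reads within $O(1)$ of $s+\sigma_{c,j}d$ and writes within $\beta d$ of $s+\sigma_{c,j+1}d$. Consequently,

$$
\text{lag}\ge(\alpha_{c,j}-2\beta)d\ge\frac d{4n},\qquad |\text{gain}|\le\operatorname{poly}(d)\rho^{(\alpha_{c,j}+\beta)d}. \tag{11}
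$$

Let $\Gamma$ be the sum of all steps of all messages. It is causal, periodic and block diagonal. Under the feedback $u=\Gamma y$, equation (7) gives

$$
u=\widetilde FM_1\nu,\qquad \widetilde F=\Gamma+\Gamma G_1\Gamma+\Gamma G_1\Gamma G_1\Gamma+\cdots.
$$

*The closed loop.* Each term of $\widetilde F$ is a chain of steps, in which a step reads at most $h$ time units after the previous one writes. By (11), chains with at least $4n$ steps have lag at least $d$. An entry at a smaller lag therefore involves only $\operatorname{poly}(d)$ chains. For a chain with fewer than $4n$ steps, let $\omega$ be the sum of its weights. There are three cases.

If $\omega\ge1+\gamma$, its lag is at least $(\omega-8n\beta)d\ge d$.

If $\omega\le1-\gamma$, its size is at most $\operatorname{poly}(d)\rho^{(\omega+4n\beta)d}\le\operatorname{poly}(d)\rho^{(1-\gamma/2)d}$.

Otherwise the sum is complete, so the chain uses each step index of one type $c$ exactly once. Suppose step $j$ of the message from time $s$ is followed by step $j'$ of the message from time $s'$. Then

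$$
\big|s-s'+(\sigma_{c,j+1}-\sigma_{c,j'})d\big|\le2\beta d.
$$

This gives $|s-s'|<2d$, and hence $|s-s'|<L$ by (9). It follows that

$$
|\sigma_{c,j+1}-\sigma_{c,j'}|\le\frac1{8n}+2\beta<\frac1{2n},
$$

so $j'=j+1$. The two steps thus use the same link. Since $s\equiv s'\pmod{p'}$, the sending times of the two messages on that link differ by $s-s'$. The term is therefore zero unless $s=s'$.

The nonzero complete chains are thus exactly the intended deliveries. The gain of each multiplies out to $F^{k,i}(t,s)$, so their sum is $F$. We conclude that

$$
\|\widetilde F-F\|_d\le\operatorname{poly}(d)\rho^{(1-\gamma/2)d}. \tag{12}
$$

*Use of common information.* The residual so far is $Z\nu$ with $Z=Z_0+N_1\widetilde FM_1$. Apply Lemma 2 with $b_t=\sum_{s\le t-d}Z(t,s)\nu_s$. By Lemma 1, the new cost is $J_c+\|Z\|_d^2$. Since $N_1$ and $M_1$ are fixed banded operators, (10) and (12) give the stated bound.

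The new policy is linear, and its private gains are the entries of the periodic operator $\Theta_0+\chi\Gamma\chi$ at lags below $d$. Its residual has conditional mean zero given $\Delta_t$. Therefore $\mathbb E[U_t\mid\Delta_t]=K\,\mathbb E[X_t\mid\Delta_t]$, which gives the form (3). ∎

### E. Quantized Policy Improvement

When $\rho=1$, the cost need not concentrate near lag $d$, and the preceding argument fails. We instead send quantized observations, which downstream members can copy exactly. The quantization error is filtered as in sigma-delta modulation [19], so that the marginal modes do not amplify it excessively.

**Lemma 8 (Quantized Messages).** If $\rho=1$, there is $\delta>0$ such that, for all large $d$,

$$
J_d^*\le J_c+\big((1+O(d^{-\delta}))\mu_d+O(d^{1/4})\big)^2.
$$

*Proof. The schedule.* Divide time into frames of a fixed length $f$, a multiple of $p'$. Each frame has $n$ rounds, and each round has one pulse on every link. Take $f$ large enough that pulses are more than $h$ steps from each other and from the frame boundaries.

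Apply Lemma 6 with $m=2f$. Since $\|Z_0\|_j\le\operatorname{poly}(j)$, we obtain $F$ with entries at most $\operatorname{poly}(d)$ and

$$
Z:=Z_0+N_1FM_1,\qquad \|Z\|_d\le\mu_d+O(1). \tag{13}
$$

Let $d_Y$ be the dimension of $Y_t$, and set $\delta=1/(4(2fd_Y+1))$ and $\epsilon=d^{-\delta}$. Group the frames into epochs of a length $T$ that is polynomial in $d$ and will be fixed below. During the first frame of an epoch, set $u=0$ and discard all earlier messages. Let $t_0$ be the start of the second frame.

*The quantizer.* Put $z=M_1\nu$, a Gaussian process with bounded variance. For the current epoch, set $q_t=e_t=0$ when $t<t_0$. For $t\ge t_0$, define them recursively by

$$
q_t=z_t+(\chi^2e)_t,\qquad q_t\in\epsilon\mathbb Z^{d_Y},\qquad e_t\in[-\epsilon/2,\epsilon/2)^{d_Y}. \tag{14}
$$

Since $\chi^2$ is scalar with constant term one, this is coordinatewise rounding, and $e_t$ is $\mathcal F_t$-measurable. Given $\mathcal F_{t-1}$, the vector being rounded is Gaussian with covariance $\Sigma_\nu$. The Fourier series of the rounding error therefore gives, for some $\kappa>0$,

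$$
|\mathbb E[e_t\mid\mathcal F_{t-1}]|=O(\exp(-\kappa/\epsilon^2)). \tag{15}
$$

Let $\mathcal E$ be the event that all coordinates of $z$ are at most $1/\epsilon$ in magnitude throughout the epoch. Its complement has probability smaller than every inverse power of $d$, for large $d$. On $\mathcal E$, each coordinate of $q_t$ lies in an alphabet of size $O(\epsilon^{-2})$.

*The policy.* The intended input is $u=Fq+\text{pulses}$. Each pulse carries all values of $q$ from the preceding frame that its sender currently holds. The schedule determines whose values these are. The list is encoded as an integer multiple of $3/(\epsilon|g|)$, where $g$ is the link gain. The pulse then has size $O(\epsilon^{-2fd_Y-1})=O(d^{1/4})$.

We check by induction that the members can implement this input on $\mathcal E$. Suppose that, at the start of frame $j$, each member $k$ knows its own $q$ through frame $j-1$ and all upstream $q$ through frame $j-2$. This holds initially because those values are zero. The silent frame removes any effect of the previous epoch's input on $y$.

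Since $F\in\mathcal A_p$ has no lag below $2f$, member $k$ knows $(Fq)^l$ through frame $j$ for every $l\preceq k$. It subtracts their effect from $y^k$. What remains at a link reading is $g$ times the pulse, plus a coordinate of $z$. Rounding recovers the pulse exactly.

After $n$ rounds, member $k$ knows all upstream values of $q$ from frame $j-1$. These determine every upstream pulse in frame $j$. It subtracts those pulses too, obtains $z^k$ for frame $j$, and calculates $q^k$ by (14). This completes the induction.

Members always clip calculated or decoded values to the alphabets. Thus $|u_t|\le\operatorname{poly}(d)$ even outside $\mathcal E$.

*The cost.* On $\mathcal E$, at times $t\ge t_0+2d$ in the epoch,

$$
a=Z\nu+\Psi e+N_1(\text{pulses}),\qquad \Psi=N_1F\chi^2=(Z\chi-Z_0\chi)(M_1^{-1}\chi).
$$

The operator $Z_0\chi$ is banded and $M_1^{-1}\chi$ decays exponentially. Hence $\|\Psi\|_d=O(1+\|Z\|_d)$.

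At these times, let $b_t$ be the part of $(Z\nu+\Psi e)_t$ coming from lags at least $d$. By (15), $e$ is a martingale difference sequence of size $O(\epsilon)$, up to an error smaller than every inverse power of $d$. The remaining part of $(\Psi e)_t$ thus has $L^2$ norm $O(\epsilon(1+\|Z\|_d))$. The pulses contribute $O(d^{1/4})$. The fourth moment of $a_t-b_t$ is at most $\operatorname{poly}(d)$, so by Cauchy–Schwarz the complement of $\mathcal E$ contributes $o(1)$.

During the first $2d+f$ steps of an epoch, let $b_t$ be the part of $(Z_0\nu)_t$ coming from lags at least $d$. Then $\mathbb E|a_t-b_t|^2$ is bounded by a polynomial in $d$ that does not depend on $T$. Choose the polynomial $T$ so that these steps contribute $O(1)$ to the average.

The root mean square of $a-b$ is now at most $(1+O(\epsilon))\|Z\|_d+O(d^{1/4})$. Lemmas 1 and 2, together with (13), finish the proof. ∎

### F. Optimal Cost

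**Theorem 9 (Asymptotic Optimality).** Fix a plant and cost satisfying Assumption 1, and define $\rho$ and $\underline J_d$ by (4) and (6). There are constants $\kappa>0$ and $\delta\in(0,1)$ such that, for every $d\ge1$,

$$
\underline J_d\le J_d^*\le\underline J_d+\kappa(1+\underline J_d)^{1-\delta}. \tag{16}
$$

Moreover:

1. If $\rho<1$, a linear policy without sharing has finite cost, and $J_d^*$ is bounded in $d$.
2. If $\rho=1$, then $d/\kappa\le J_d^*\le\operatorname{poly}(d)$ for large $d$, and
$$J_d^*/\underline J_d=1+O(d^{-\delta}).$$
3. If $\rho>1$, then $\rho^{2d}/\kappa\le J_d^*\le\operatorname{poly}(d)\rho^{2d}$ for large $d$, and
$$\underline J_d\le J_d^*\le J_d^{\rm lin}\le\big(1+O(\rho^{-2\delta d})\big)\underline J_d.$$
The last bound is met by a policy (3) with periodic private gains.

In cases 2 and 3, every policy without sharing has infinite cost.

*Proof.* Lemma 3 gives the lower bound in (16). If $\rho<1$, the baseline with $u=0$ has finite cost by Lemmas 1 and 5. This proves item 1 and (16) in that case.

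Let $\rho\ge1$. Applying Lemma 2 to the baseline gives

$$
J_d^*\le J_c+\|Z_0\|_d^2\le\operatorname{poly}(d)\rho^{2d}.
$$

Lemma 4 gives the stated lower growth bounds for $\mu_d^2$. With these two bounds, the errors added to $\mu_d$ in Lemmas 7 and 8 are $O(\mu_d^{1-\delta'})$ for some $\delta'>0$. Squaring gives (16) and items 2 and 3 for large $d$. Enlarging $\kappa$ covers the remaining delays in (16).

Finally, a policy without sharing is admissible for every $d$. Its cost is at least $\sup_d\underline J_d$, which is infinite when $\rho\ge1$. ∎

## IV. Examples

We now show that periodic gains and nonlinear messages are both needed in general. Fix $\lambda\in[1,2]$ and $\varepsilon\in(0,1]$. Four members, each with a scalar action and observation, control the system

$$
x_{t+1}=\lambda x_t+s_t+U_t^3,\qquad s_{t+1}=W_t,\qquad r^1_{t+1}=U_t^1,\qquad r^2_{t+1}=U_t^2,
$$

$$
Y_t^1=s_t+r_t^2+V_t^1,\qquad Y_t^2=r_t^1+V_t^2,\qquad Y_t^3=V_t^3,\qquad Y_t^4=x_t+V_t^4.
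$$

The noises are independent. The variances of $V^1$ and $V^4$ are $\varepsilon$, and the others are one. The stage cost is

$$
(x_t-r_t^2)^2+(U_t^1)^2+\varepsilon(U_t^2)^2+\varepsilon(U_t^3)^2+(U_t^4)^2.
$$

Member 2 should track $x$, member 1 sees the disturbance that drives it, and only member 3 can correct it.

The only nonzero eigenvalue is $\lambda$, and the eigenvector tests verify Assumption 1 with the initial law specified there. The edges are $1\leftrightarrow2$ and $3\to4$. The closed set $\{1,2,4\}$ shows that $\rho=\lambda$.

**Theorem 10 (Limits of the Policy Classes).** There is an absolute constant $\kappa_0>0$ such that, for this system,

$$
\liminf_{d\to\infty}\frac{J_d^{\rm stat}}{J_d^*}\ge\frac{\kappa_0}{\varepsilon}\quad(1\le\lambda\le2),\qquad\quad
\liminf_{d\to\infty}\frac{J_d^{\rm lin}}{J_d^*}\ge\frac{\kappa_0}{\varepsilon}\quad(\lambda=1).
$$

*Proof.* Put $v_d=\sum_{j=0}^d\lambda^{2j}$. In this proof the constants in $O(\cdot)$ are absolute.

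*The optimal cost.* We exhibit an input that satisfies the hypothesis of Lemma 3. Let $\hat s_t=s_t+V_t^1=Y_t^{\circ,1}$, with $\hat s_t=0$ for $t<0$. Set

$$
\bar x_t=\sum_{j=1}^d\lambda^{j-1}\hat s_{t-j},\qquad U_t^1=U_t^4=0,\qquad U_t^2=\bar x_{t+1},\qquad U_t^3=-\lambda^d\hat s_{t-d}+c_t.
$$

The tracking error $\xi_t=x_t-\bar x_t$ obeys $\xi_{t+1}=\lambda\xi_t+c_t-V_t^1$. Take $c_t=0$ for $t<d$. For $t\ge d$, take $c_t=-\lambda\hat\xi_t$, where

$$
\hat\xi_t=\lambda^d(Y^4_{t-d}-\bar x_{t-d})+\sum_{j=1}^d\lambda^{j-1}c_{t-j}.
$$

Then $\xi_t-\hat\xi_t$ has variance $\varepsilon v_d$. So $\xi_t$ and $c_t$ eventually have variance $O(\varepsilon v_d)$, while $U_t^2$ and $U_t^3$ have variance $O(v_d)$. The cost is $O(\varepsilon v_d)$. By Lemma 3 and Theorem 9,

$$
\limsup_{d\to\infty}J_d^*/v_d=O(\varepsilon). \tag{17}
$$

*Linear policies.* Take a window of $d$ consecutive positive times. Consider the response within this window to the independent unit-variance variables $s_t$ and $V_t^2$ from the same window. Shared information is too old to depend on them, and member 3 does not respond to them.

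Let $T_1$ and $T_2$ be the strictly lower triangular $d\times d$ matrices that map $Y^1$ to $r^1$ and $Y^2$ to $r^2$ through the private gains. Put $D=(I-T_2T_1)^{-1}$ and $E=D-I$. The responses are

$$
x=\Xi s,\qquad r^2=Es+DT_2V^2,\qquad r^1=T_1Ds+T_1DT_2V^2, \tag{18}
$$

where $\Xi(t,t')=\lambda^{t-t'-1}$ for $t>t'$, and zero otherwise. The cost is at least the long-run average of $\mathbb E[(x_t-r_t^2)^2+(r_t^1)^2]$.

*Constant gains.* Here $T_1$ and $T_2$ are lower triangular Toeplitz matrices, so they commute and $T_1DT_2=E$. Let $\Xi_d$ and $E_d$ be the last rows of $\Xi$ and $E$. Using the window that ends at any $t\ge d$, we get

$$
\mathbb E[(x_t-r_t^2)^2+(r_t^1)^2]\ge|\Xi_d-E_d|^2+|E_d|^2\ge\tfrac12|\Xi_d|^2=\tfrac12v_{d-2}.
$$

Since $v_d\le21v_{d-2}$ for $d\ge2$, we have $J_d^{\rm stat}\ge v_d/42$. Together with (17), this proves the first claim.

*Arbitrary gains with $\lambda=1$.* Even without commutativity, $DT_2T_1=E$. Hence

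$$
(DT_2)(T_1D)=E+E^2. \tag{19}
$$

Suppose the sum of $\mathbb E[(x_t-r_t^2)^2+(r_t^1)^2]$ over the window is at most $d^2/400$. By (18), each of $\Xi-E$, $DT_2$ and $T_1D$ then has norm at most $d/20$.

In operator norm, $\|\Xi\|\le d$. Testing on the all-ones vector gives $\|\Xi^2\|\ge\binom d3/d\ge d^2/7$ for large $d$. Equation (19) would then imply

$$
\frac{d^2}{400}\ge\|E^2\|-\|E\|\ge\Big(\frac17-\frac1{10}-\frac1{400}\Big)d^2-2d,
$$

which is false for large $d$. Summing over disjoint windows gives $J_d^{\rm lin}\ge d/400$. Since $v_d=d+1$, equation (17) proves the second claim. ∎

For $\lambda>1$, even the globally best constant private gains can therefore lose an arbitrarily large factor, while periodic gains in the same form (3) are asymptotically optimal.

## V. Conclusion

For a fixed plant that satisfies Assumption 1 and needs sharing for stabilization, the least-squares problem (6) gives the optimal cost with a relative error that vanishes as the delay grows. To leading order, every signaling path through the plant is worth as much as a free and instantaneous communication link. Periodic linear policies realize this value when $\rho>1$, while nonlinear messages can be necessary when $\rho=1$.

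The constants depend on the plant, and the constructions are not tuned for short delays. When $\rho<1$, our result only shows that the cost stays bounded and does not identify its limit. That limit, and the best exponent $\delta$ in (16), are left open.
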